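# Can Larger Populations Rescue Reevaluation? Limits of NSGA-II on Noisy LOTZ from Pareto-Optimal Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Enlarging the population is a standard remedy for noisy fitness evaluations. A recent analysis of NSGA-II with reevaluation on LOTZ, for population size $2n+2$, proved polynomial runtime under one-bit noise of level $p=O(1/n^2)$ and superpolynomial runtime at small noise levels $p=\omega(\sqrt{\log n/n})$. It left larger populations and the intermediate noise range open. We study both questions for initial populations of Pareto-optimal solutions. Our main result is a lower bound for every polynomial population size $\mu\ge2n+2$. Suppose that one-point crossover has constant positive probability and that the initial population avoids one outer quarter of the front. Then the runtime is superpolynomial whenever $p=\omega(\sqrt{\log n/n})$ and $p\le1/5$. This noise level is optimal up to a factor of order $\sqrt{\log n}$: for a constant crossover probability in $(0,1)$ and $p\le\gamma/\sqrt n$, with a small constant $\gamma$, population size $2n+2$ covers the front in $O(n^2)$ generations with probability close to one. Without crossover, a sufficiently large polynomial population tolerates every $p\le1/5$. From these initial populations, crossover thus turns polynomial into superpolynomial runtime.

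## 1 Introduction

Multi-objective evolutionary algorithms maintain a population in order to represent many trade-offs at once. Under noise, a large population appears to have a second use: a solution with many copies should survive when a few of them are misjudged. Runtime analyses support this view in single-objective optimization (Gießen & Kötzing, 2016; Qian et al., 2021). For example, logarithmically many offspring suffice for constant noise probabilities on OneMax (Antipov et al., 2024).

Less is known for several objectives. Dinot et al. (2023) proved that reevaluation lowers the noise tolerance of SEMO on OneMinMax. Dang et al. (2023) showed that NSGA-II (Deb et al., 2002) withstands a posterior noise model on which GSEMO fails.

The closest work is Anonymous (2026), which analyses NSGA-II with one-point crossover and population size $\mu=2n+2$ on LOTZ under one-bit prior noise. With reevaluation, its Theorem 2 gives expected runtime $O(n^2)$ from every initial population when $p$ is at most a small multiple of $1/n^2$. Its Theorem 3 gives the lower bound $\exp(\Omega(np^2))$ from uniform initialization, for $p$ below a small constant. That bound rests on the fact that $2n+2$ individuals leave room for only two copies of a typical Pareto optimum, so it says nothing about larger populations.

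In this paper, we ask how far the positive result can be extended when the population size is free. We obtain three results, all for initial populations consisting of Pareto optima.

- **No polynomial population size helps.** Let the crossover probability be a positive constant, let $p\le1/5$, and let the initial population avoid one outer quarter of the front. Then $\Omega(np^2)$ Pareto optima are missing in each of $\exp(\Omega(\min\{np^2,n^{1/500}\}))$ generations (Theorem 1). Crossover concentrates the population so strongly that $\Omega(n)$ optima have at most two copies, even for $\mu=n^{100}$.
- **The noise level is almost tight.** With $\mu=2n+2$, the runtime remains $O(n^2)$ with probability close to one for $p\le\gamma/\sqrt n$ (Theorem 2). For our initial populations, the undecided range of $p$ spans only a factor of order $\sqrt{\log n}$. The earlier bounds were more than a factor $n^{3/2}$ apart.
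- **Crossover is the cause.** Without it, a large polynomial population covers the front in $O(n^3\log n)$ generations for all $p\le1/5$ (Theorem 3). This contrasts with the known speed-ups of NSGA-II through crossover (Doerr & Qu, 2023a; Dang et al., 2024).

**Table 1:** NSGA-II with reevaluation on LOTZ. The first two rows are from Anonymous (2026). Constants and success probabilities are given in the theorems.

| Crossover | Population size | Initial population | Noise | Generations |
|---|---|---|---|---|
| Yes | $2n+2$ | arbitrary | $p\le\gamma/n^2$ | $O(n^2)$ |
| Optional | $2n+2$ | uniform | $\omega(\sqrt{\log n/n})$ to a small constant | superpolynomial |
| Yes | any polynomial $\ge2n+2$ | Pareto-optimal, avoids an outer quarter | $\omega(\sqrt{\log n/n})$ to $1/5$ | superpolynomial (Theorem 1) |
| Yes | $2n+2$ | Pareto-optimal | $p\le\gamma/\sqrt n$ | $O(n^2)$ (Theorem 2) |
| No | $\ge n^{d_0}$ | Pareto-optimal | $p\le1/5$ | $O(n^3\log n)$ (Theorem 3) |

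Our lower bound builds on two earlier ideas. Doerr & Qu (2023b) proved that the noise-free, mutation-only NSGA-II keeps few individuals at the outermost positions of OneMinMax and OneJumpZeroJump. Like them, we treat individuals of positive and zero crowding distance separately. Our final step, from few copies to lost optima, follows Anonymous (2026). The new part shows that crossover enforces few copies on a constant fraction of the front, for every polynomial population size and for superpolynomial time.

## 2 Preliminaries

### 2.1 LOTZ and Pareto Dominance

LOTZ (Laumanns et al., 2004) maximizes the number $\mathrm{LO}(x)$ of leading ones and the number $\mathrm{TZ}(x)$ of trailing zeros of $x\in\{0,1\}^n$. Its Pareto strings are $\pi_k=1^k0^{n-k}$, and $k\in\{0,\dots,n\}$ is called a *slot*. We represent the value of $x$ by an interval:
$$a(x)=\mathrm{LO}(x),\qquad b(x)=n-\mathrm{TZ}(x),\qquad I(x)=[a(x),b(x)].$$
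Then $x$ strictly dominates $y$ exactly when $I(x)\subsetneq I(y)$. Pareto strings correspond to one-point intervals.

### 2.2 One-Bit Prior Noise and Reevaluation

An evaluation of $x$ returns the value of an *observed* string $\hat x$. With probability $1-p$ we have $\hat x=x$. Otherwise the evaluation is *corrupted*, and $\hat x$ differs from $x$ in one uniformly random position. Evaluations are independent. Throughout, all parents and offspring are evaluated afresh in every generation.

### 2.3 The NSGA-II

We use Algorithm 1 of Anonymous (2026), with an even population size $\mu\ge2n+2$. The initial population $P_0$ is evaluated and sorted as in step 2 below. Generation $t$ proceeds as follows.

1. Each of $\mu/2$ independent *rounds* selects parents $x,y$ by two binary tournaments, sampling with replacement. Lower rank wins, then larger crowding distance, then a fair coin decides. With probability $p_c$, a uniform cut $c\in\{1,\dots,n-1\}$ gives the children $x|_cy=x[1..c]\,y[c+1..n]$ and $y|_cx$. Otherwise the children are $x$ and $y$. Each bit of each child is then flipped independently with probability $1/n$.
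2. The multiset $R_t$ of parents and offspring is evaluated and split into non-dominated layers. Each layer is sorted stably and in ascending order by each objective. The first and last members get infinite crowding distance. Every other member gets, summed over the objectives, the difference between its neighbours divided by the range of the layer. A zero range contributes zero.
3. The best $\mu$ members by rank and then crowding distance form $P_{t+1}$, with uniform tie-breaking. They keep both quantities for the next tournaments.

The order in which survivors are listed does not affect our proofs. The runtime $T$ is the first $t$ for which $P_t$ contains every $\pi_k$. A *Pareto start* is an initial population consisting of Pareto strings. It is *one-sided* if all its slots are below $3n/4$ or all are above $n/4$. Examples are $\mu$ copies of any one Pareto string, and a population that already covers all slots below $3n/4$.

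## 3 Theoretical Results with Crossover

### 3.1 A Lower Bound for Every Polynomial Population Size

**Theorem 1 (crossover, lower bound).** *Fix constants $p_c\in(0,1]$ and $d\in\mathbb N$. There is $\gamma>0$ such that the following holds for all sufficiently large $n$, all even $\mu$ with $2n+2\le\mu\le n^d$, all $0<p\le1/5$ and every one-sided Pareto start. Put*
$$H_p=\exp\big(\gamma\min\{np^2,n^{1/500}\}\big).$$
*With probability $1-O(1/H_p)$, every population $P_t$ with $t\le H_p$ misses at least $\gamma np^2$ Pareto strings. In particular, $\mathbb E[T]=\Omega(H_p)$.*

*Proof sketch.* Almost all individuals remain Pareto-optimal. The others reproduce at essentially no higher rate, and crossover repeatedly creates strings that dominate them.

A cut between $\pi_i$ and $\pi_j$ yields an intermediate Pareto string and a dominated string. Individuals far from the rest of the population are therefore copied less often. We show that the product of the population shares in the two outer quarters contracts in each generation, so one share is always small.

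On that side, a weighted count of the individuals near the end of the front decays geometrically. Crowding distance protects only $O(n)$ individuals, so the count settles at $O(n)$, whatever $\mu$ is. Hence $\Omega(n)$ slots have at most two copies and receive no new one. Noise removes each of them with probability $\Omega(p^2)$. See Appendices B and C. □

### 3.2 An Almost Matching Upper Bound

**Theorem 2 (crossover, upper bound).** *Fix constants $p_c\in(0,1)$ and $\delta>0$, and let $\mu=2n+2$. There are $\gamma,C>0$ such that, for sufficiently large $n$, all $p\le\gamma/\sqrt n$ and every Pareto start, $\mathrm P[T\le Cn^2]\ge1-\delta$.*

*Proof sketch.* A slot with one protected copy regains a second with constant probability per generation. Losing the slot therefore takes two errors in quick succession, which happens at rate $O(\gamma^2/n)$. Neighbouring slots are created at rate $\Omega(1/n)$, so both ends of the front are reached in $O(n^2)$ generations. Crossover then fills a slot at distance $j$ from the nearer end at rate $\Omega(j/n)$. An attempt of $O(n)$ generations ends with all slots present with probability $\Omega(n^{-1/3})$. See Appendix D. □

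### 3.3 Comparing Evaluation Strategies

Theorem 1 limits guarantees that hold from every initial population, such as Theorem 2 of Anonymous (2026). No polynomial population size makes such a guarantee polynomial for $p=\omega(\sqrt{\log n/n})$ with $p\le1/5$.

It also strengthens the comparison of the two evaluation strategies. Without reevaluation, Theorem 1 of that work gives $\mathbb E[T]=O(n^4)$ from every initial population for $\mu=2n+2$, constant $p_c\in(0,1)$ and $p\le\delta_0p_c(1-p_c)/\log n$, where $\delta_0>0$ is an absolute constant. Where the two noise ranges overlap, and from one-sided Pareto starts, this algorithm is superpolynomially faster than the reevaluating one with *any* polynomial population size.

## 4 When Large Populations Win: No Crossover

**Theorem 3 (no crossover, upper bound).** *There are absolute constants $d_0$ and $C$ such that, for $p_c=0$, all even $\mu\ge n^{d_0}$, all $p\le1/5$ and every Pareto start, $\mathrm P[T\le Cn^3\ln n]\ge1-e^{-\Omega(n)}$.*

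*Proof sketch.* Without crossover, all interior slots reproduce at the same rate. The population shares dominate the distribution of a symmetric random walk that moves at rate $\Theta(1/n)$ and is killed at the boundary and at rate $O(n^{-3})$. After $O(n^3\log n)$ generations, every slot has share $n^{-O(1)}$. See Appendix E. □

**Corollary 1.** *Fix $p\in(0,1/5]$, a polynomial population size $\mu\ge n^{d_0}$ and a one-sided Pareto start. With probability $1-o(1)$, the runtime is $O(n^3\log n)$ for $p_c=0$, and at least $\exp(\Omega(n^{1/500}))$ for any constant $p_c>0$.*

*Proof.* Combine Theorems 1 and 3. □

## 5 Conclusion

From one-sided Pareto starts and for $p\le1/5$, the reevaluating NSGA-II with crossover tolerates noise of order $n^{-1/2}$ on LOTZ, and polynomial populations improve this by at most a factor of order $\sqrt{\log n}$. Large populations do tolerate constant noise once crossover is switched off.

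Our theorems do not cover uniform initialization, which requires an analysis of the approach to the front. That case and the factor $\sqrt{\log n}$ remain open. The results are asymptotic, and we have not optimized the exponent $1/500$.

## A Probabilistic Tools

Put $H=\exp(n^{1/500})$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\Omega(n^{1/432}))$. Any $H\cdot\mathrm{poly}(n)$ such events hold simultaneously w.o.p. One-generation estimates are conditional on the history, and we stop the analysis when one of them first fails.

Given the history, the rounds (including the noise of their offspring) and the evaluations of the parents are independent. For sums of their contributions, Chernoff bounds give w.o.p.:

- a count of members of $R_t$ is within $\mu n^{-2/5}$ of its mean;
- for constant $\zeta>0$, a sum of weights in $[0,1]$ is at most $1+\zeta$ times its mean, plus $n$.

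The same bounds hold for uniform sampling without replacement (Hoeffding, 1963). We also use McDiarmid's (1989) inequality: a function of $J$ independent variables, each of which can change it by at most $2$, falls $\lambda$ below its mean with probability at most $\exp(-\lambda^2/(2J))$.

## B Auxiliary Lemmas for LOTZ

Reversing and complementing strings exchanges the two ends of the front, so each statement below has a mirror image.

### B.1 Variation and Selection

As in Anonymous (2026), positions $a(x)+1$ and $b(x)$ are called *productive* for $x$.

**Lemma 1.** *Let $z=x|_cy$.*

*(a) $a(z)\ge\min\{a(x),c\}$ and $b(z)\le\max\{b(y),c\}$.*

*(b) If $a(z)>\max\{a(x),a(y)\}$, then $a(y)<c\le a(x)<b(y)$.*

*(c) Flipping bits of $x$ increases $a$ only if position $a(x)+1$ is flipped. If no productive position is flipped, the new interval contains $I(x)$, and it contains $[i-1,i]$ for every flipped position $i$.*

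*Proof.* Parts (a) and (c) hold because $a+1$ is the position of the first zero and $b$ is that of the last one. For (b), $c>a(x)$ would give $a(z)=a(x)$, and $c\le\min\{a(x),a(y)\}$ would give $z=y$. Hence $a(y)<c\le a(x)$. The one at position $a(x)+1$ of $z$ then comes from $y$. □

Let $L_t$ be the first layer of $R_t$. Its members with a common observed value form a *block*. The first and last members of a block in the stable order are its *endpoints*. Let $\nu_x$ be the probability that $x\in P_t$ wins a tournament, and put $\nu(S)=\sum_{x\in S}\nu_x$. Part (a) of the next lemma goes back to Bian & Qian (2022).

**Lemma 2.**

*(a) There are $E\le2n+2$ endpoints, and all of them survive. If $|L_t|>\mu$, the remaining survivors are a uniform sample of the other members of $L_t$, taken at rate $(\mu-E)/(|L_t|-E)\le\mu/|L_t|$.*

*(b) Always $\nu_x\le2/\mu$ and $\nu(S)\ge(|S|/\mu)^2$. If $j$ members strictly beat $x$ in a tournament, then $\nu_x\ge(\mu-j)/\mu^2$.*

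*(c) If $P_t\subseteq L_{t-1}$, every member has $\nu_x\ge(\mu-2n-2)/\mu^2$, and every non-endpoint has $\nu_x\le1/\mu$. Thus $\nu(S)=|S|/\mu+O(n/\mu)$.*

*Proof.* Distinct values in a layer differ in both objectives. So there are at most $n+1$ blocks, each contiguous and identically ordered in both sorts. Exactly the endpoints have positive crowding distance in $L_t$, which gives (a).

A tournament winner must be sampled, and it lies in $S$ if both samples do. Moreover, $x$ wins with probability at least $1/2$ against an opponent that does not strictly beat it. This gives (b). In (c), all non-endpoints are tied and lose to the endpoints. □

### B.2 The Population Stays on the Front

Put
$$\varepsilon=n^{-1/6},\qquad h_1=n^{-1/36},\qquad h_2=n^{-1/216}.$$
A string is *short* if $b(x)-a(x)<\sqrt n$, and *long* otherwise. For $t\ge1$, a member of $P_t$ is

- *regular* if it is short and its last evaluation was uncorrupted;
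- *exact* if it is regular and Pareto-optimal;
- *deceptive* if its last evaluation flipped a productive position.

All members of a Pareto start count as exact and not deceptive. Let $\mu X_t$ be the number of regular non-Pareto members of $P_t$, and $\mu B_t$ the number of their distinct values. Write $\langle\cdot\rangle$ for the average over all cuts $c$, and define for the current generation
$$G_c=\nu\{x:a(x)\ge c\},\qquad F_c=1-G_c,\qquad\kappa=1-p_c\langle F_cG_c\rangle\in[3/4,1].$$

A member of $R_t$ is *proper* if its new evaluation is uncorrupted and it is one of the following:

- a regular parent;
- an unmutated child of two regular parents, created without crossover;
- an unmutated child $x|_cy$ of two regular parents, where $c$ is at distance more than $\sqrt n$ from both $a(x)$ and $a(y)$, and $a(x)<c<a(y)$ does not hold.

In the last case, the child equals $x$ if both intervals lie left of $c$, equals $y$ if both lie right of $c$, and equals $\pi_c$ otherwise.

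**Lemma 3.** *Let $p_c\in(0,1]$ be constant and $p\le1/5$. From every Pareto start, the following holds w.o.p. for all $t\le H$.*

*(a) $P_t$ has at most $\mu n^{-1/3}$ deceptive members and at most $\varepsilon\mu$ non-regular members. Moreover, $B_t\le2h_1$ and $X_t\le2h_2$.*

*(b) $L_t$ differs from the set of proper members in $O(h_2\mu)$ elements, and*
$$|L_t|=(1-p)(1+\kappa/e)\mu+O(h_2\mu)\ge1.01\mu.$$

*Proof.* Part (a) holds for $t=0$. Consider a generation $t$ in which (a) holds and, if $t\ge1$, $P_t\subseteq L_{t-1}$.

*Step 1: central intervals become dominated.* Call $[a,b]$ with $b-a\ge2$ *$u$-central* if at least $u\mu$ parents have $a(x)\ge a$ and at least $u\mu$ have $b(x)\le b$. Let $k$ be a median slot of the exact parents. At least $\mu/3$ exact parents have slots at most $k$, and at least $\mu/3$ have slots at least $k$. Since $k<b$ or $k>a$, we may assume $k<b$ by symmetry.

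Take a parent $x$ with $a(x)\ge a$, an exact parent $y$ with slot at most $k$, and a cut $a<c<b$. Lemma 1(a) gives $I(x|_cy)\subsetneq[a,b]$. By Lemma 2(b), one round creates such a child, unmutated and uncorrupted, with probability $\Omega(u^2(b-a)/n)$. There are more than $n$ rounds, so
$$\mathrm P[\text{an offspring strictly dominates }[a,b]]\ge1-e^{-\Omega(u^2(b-a))}.\tag{1}$$

*Step 2: only $o(\varepsilon\mu)$ members of $L_t$ are observed as long.* Put $u=n^{-1/5}$. By (1), w.o.p. every long $u$-central interval is dominated. Let $q$ be the $\lceil u\mu\rceil$-th largest value of $a$ in $P_t$. By symmetry, it suffices to count the members $z\in R_t$ with $a(\hat z)>q$.

Parents with $a>q$ and their children contribute $O(u\mu)$ in expectation. Increases of $a$ by mutation or noise contribute $O(\mu/n)$. Every other such member arises from a crossover as in Lemma 1(b). There are three cases for its parent $y$.

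- If $y$ is regular, the cut must lie in its short interval. This has probability $O(n^{-1/2})$.
- A deceptive $y$ is selected with probability at most $2n^{-1/3}$.
- If $y$ is neither, then $\{a(x)\}\subsetneq I(y)\subseteq I(\hat y)$ for its previous evaluation. Since $y$ had rank 1, $x$ is not exact. Such a pair is selected with probability $O(\varepsilon h_2)$.

Each contribution, and the deviation $\mu n^{-2/5}$, is $o(\varepsilon\mu)$.

*Step 3: corrupted and improper members.* By Lemma 1(c), any member is corrupted and observed as short with probability $O(n^{-1/2})$. It becomes deceptive with probability at most $2/n$. Together with Step 2, this gives the first two bounds of (a) at time $t+1$, once Step 4 has shown that $P_{t+1}\subseteq L_t$.

Next, w.o.p. $L_t$ has $O(\varepsilon\mu)$ improper members. Only short, uncorrupted ones remain to be counted. Non-regular parents, their children, and children with a cut within $\sqrt n$ of $a(x)$ or $a(y)$ number $O(\varepsilon\mu)$. Any other improper child either was long before mutation or had a bit flipped. By Lemma 1(c), the probability that this happens and leaves a short string is $O(n^{-1/2})$.

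*Step 4: counting proper members.* The excluded order $a(x)<c\le a(y)$ has probability $F_cG_c$. So the number of proper members is w.o.p.
$$N=(1-p)(1+\kappa/e)\mu+O(\varepsilon\mu).$$

Let $N'$ of them be non-Pareto. A non-Pareto proper child is a copy of a parent $x$. If crossover was used, the other parent lay on the same side of the cut. Since $\max\{F_c,G_c\}\le1-F_cG_c$, a child is a proper copy of this $x$ with probability at most $(1-p)\nu_x\kappa/e$. By Lemma 2, the regular non-Pareto parents have total selection probability at most $X_t+2B_t$. Hence w.o.p.
$$N'\le(X_t+O(h_1))N.$$

Let $D$ proper members lie outside $L_t$. Proper Pareto members are undominated, so $D\le N'=O(h_2\mu)$. By Step 3, $|L_t|=N-D+O(\varepsilon\mu)$. This proves (b), because $\frac45(1+\frac3{4e})>1.02$.

*Step 5: small increases and occasional drops.* Only improper members can introduce new non-Pareto values. If $D'$ of the values counted by $B_t$ are strictly dominated in $R_t$, then
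$$B_{t+1}\le B_t+O(\varepsilon)-D'/\mu.$$
Lemma 2(a) gives w.o.p.
$$X_{t+1}\le2B_{t+1}+\frac{N'-D}{N-D}+O(\varepsilon)\le X_t+O(h_1)-\frac D{4\mu},$$
where we used $N'\le N/2$ and $N\le2\mu$. Thus, for $(Y,h)=(B,h_1)$ and for $(Y,h)=(X,h_2)$, the quantity $Y_t$ increases by at most $O(h^6)$ per generation.

Suppose $Y_t\ge h$. Fewer than $h\mu/2$ parents have an interval of positive length that is not $(h/4)$-central. We can therefore choose $\lceil h\mu/2\rceil$ regular non-Pareto parents with central intervals, with distinct values if $Y=B$. By (1), each is uncorrupted and dominated with probability $\Omega(h^2)$. A variable in $[0,1]$ with mean at least $\theta$ is at least $\theta/2$ with probability at least $\theta/2$. So with probability $\Omega(h^2)$, the quantity $Y_t$ drops by $\Omega(h^3)$.

*Step 6: iteration.* Split time into windows of $\lceil h^{-5/2}\rceil$ generations. The increases within one window total at most $\Delta=O(h^{7/2})$. A window has $Y_t\ge h$ throughout and contains no drop with probability $\exp(-\Omega(h^{-1/2}))$, so w.o.p. no such window occurs.

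A drop outweighs $\Delta$. By induction, every window therefore ends with $Y_t\le h+\Delta$. Hence $Y_t\le h+2\Delta\le2h$ at all times, which completes (a). □

## C Proof of Theorem 1: Lower Bound with Crossover

Put $k^+=\lceil3n/4\rceil$ and $k^-=n-k^++1$. By symmetry, assume that all initial slots are below $k^+$. We first choose a small constant $\zeta>0$ and then a large constant $\Lambda$. Sections C.1 and C.2 assume $\mu\ge\Lambda n$.

### C.1 One Outer Quarter Is Almost Empty

Let $y_t$ and $z_t$ be the fractions of $P_t$ with $a(x)\ge k^+$ and with $a(x)<k^-$, respectively. Put $\eta=n/\mu+h_2$.

**Lemma 4.** *There is $u=\Theta(\sqrt\eta)$ such that w.o.p. $y_1\le u$ and $\min\{y_t,z_t\}\le u$ for $1\le t\le H$. Within this time range, a fraction that is at most $u$ stays at most $2u$ for $\Omega(1/u)$ generations. The implicit constants depend only on $p_c$.*

*Proof.* *Step 1: the effect of a cut.* Fix $k$ and a cut $c$. We use the description of proper children and, for now, ignore mutation, noise and exceptions of total probability $O(\varepsilon)$. A crossover child is then proper with $a\ge k$ with probability
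$$G_cG_k=G_k(1-F_cG_c)-G_kF_c^2\qquad\text{if }c<k,$$
$$(G_k-G_c)F_c+G_c^2+G_cF_c=G_k(1-F_cG_c)+F_kG_c^2\qquad\text{if }c\ge k.$$

For $t\ge1$, Lemma 2(c) shows that $G_k$ is within $O(\eta)$ of the fraction of $P_t$ with $a\ge k$. Now include mutation, noise and the proper parents, and apply Lemmas 2(a) and 3(b). W.o.p. this fraction changes in one generation by
$$\beta\Big(F_k\langle G_c^2\mathbf 1_{c\ge k}\rangle-G_k\langle F_c^2\mathbf 1_{c<k}\rangle\Big)+O(\eta),\qquad\beta=\frac{p_c}{e+\kappa}\ge\frac{p_c}4.\tag{2}$$
At $t=0$ we have $y_0=G_{k^+}=0$, and the same count gives $y_1=O(\eta)$.

*Step 2: the product contracts.* Put $A=\langle F_c^2\mathbf 1_{k^-\le c<k^+}\rangle$ and $A'=\langle G_c^2\mathbf 1_{k^-\le c<k^+}\rangle$. Since $F_c^2+G_c^2\ge1/2$, we have $A+A'\ge1/4-O(1/n)$. Apply (2) at $k^+$ and at $k^-$, using the monotonicity of $G_c$:
$$y_{t+1}\le y_t\Big(1+\beta\Big(\frac{y_t(1-y_t)}4-A\Big)\Big)+O(\eta),$$
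$$z_{t+1}\le z_t\Big(1+\beta\Big(\frac{z_t(1-z_t)}4-A'\Big)\Big)+O(\eta).$$
Each of the two fractions is at most $1/16$. Hence $y_{t+1}z_{t+1}\le e^{-\beta/9}y_tz_t+O(\eta)$, and by induction $y_tz_t=O(\eta)$. This gives the first claim. The same inequalities show that a fraction of size at most $2u$ increases by $O(u^2)$ per generation, which gives the second. □

### C.2 Only Linearly Many Individuals Are Near One End

A small fraction of $\mu$ may still be far more than $n$, so we need a finer measure. Let $m=\lceil\zeta n\rceil$, let $s(x)$ count the ones among the last $m$ bits of $x$, and put
$$w(x)=(s(x)/m)^K,\qquad K=2d+1,\qquad W_t=\sum_{x\in P_t}w(x).$$

**Lemma 5.** *W.o.p., for each $t\le H-1$, either $W_t,W_{t+1}=O(n)$ or the mirrored statement holds.*

*Proof.* Steps 1–4 consider a generation $t\ge1$ with $y_t\le2u$. Call the exact members with slots below $k^+$ the *core*. They have $s=0$, and at most $3u\mu$ members lie outside the core. Let $W_t^*$ be the total weight of the deceptive members.

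*Step 1: members that can carry weight into $P_{t+1}$.* Members with $s\le\sqrt n$ have total weight $o(1)$, because $\mu\le n^d$. W.o.p. no mutation flips more than $n^{1/4}$ bits. A child with $s>\sqrt n$ then has at most $1+o(1)$ times the weight it had before mutation.

Let $q$ be the $n$-th largest value of $a$ in $P_t$, and put $q^*=\min\{q,n-2m\}$. Crossing a parent with $a\ge q$ and a core member at a cut in $[n-2m,n-m]$ gives an interval inside $[q^*,n-m]$. By Lemma 2(c), the expected number of such unmutated, uncorrupted children is $\Omega(n)$, so w.o.p. one exists. It strictly dominates every member $z$ with $s(z)\ge2$ and $a(\hat z)\le q^*$.

It thus suffices to count *eligible* members: those with $s(z)>\sqrt n$, at most $n^{1/4}$ mutated bits, and $a(\hat z)>q^*$.

*Step 2: exceptional contributions.* Since $s(x|_cy)\le s(x)+s(y)$, we have $w(x|_cy)\le2^K(w(x)+w(y))$. Rounds with two non-core parents therefore contribute expected eligible weight $O(2^KuW_t)$.

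A member $x$ meets a core partner in at most two rounds in expectation, and both children then have $s\le s(x)$ before mutation. So $x$ and these children contribute at most $6w(x)$.

Call $x$ *ordinary* if it is not deceptive, is not an endpoint, and has $a(x)\le q$. At most $3n+2$ members violate one of the last two conditions. Hence the non-ordinary members contribute at most $6W_t^*+O(n)$ in this way.

*Step 3: an ordinary member $x$ with $w(x)>0$.* By Lemma 2(c), $x$ meets a given core member $y$ in at most $\nu_y$ rounds in expectation. Let $y=\pi_j$. Then $j<b(x)$. Also $j<a(x)$, since otherwise $\pi_j$ would have dominated $x$ in the previous sort.

Suppose crossover uses a cut $c>j$. The child $\pi_j|_cx$ has $a=j\le q^*$, so it is eligible with probability $O(1/n)$. The child $x|_c\pi_j$ has weight zero unless $c>n-m$, which has probability $O(\zeta)$.

Otherwise the children are $x$ and $\pi_j$. Summed over the core partners, the expected number of these rounds is at most
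$$1-p_c+p_c\langle G_c\mathbf 1_{c<k^+}\rangle\le\kappa-p_c/6.$$
Here we used $1-F_cG_c\ge\max\{G_c,3/4\}$ and that a fraction $1/4-o(1)$ of the cuts satisfy $c\ge k^+$.

If $a(x)\le q^*$, then $x$ and each such child are eligible with probability $O(1/n)$. If $a(x)>q^*$, then $q^*=n-2m$, and eligibility requires the first $n-2m$ bits to be observed as ones. In both cases, $x$ is eligible with probability at most $1-p+O(\zeta)$. A child that equals $x$ before mutation is eligible with probability at most $(1-p)/e+O(\zeta)$.

*Step 4: contraction.* By Steps 2 and 3, the expected eligible weight is at most
$$(1-p)\Big(1+\frac{\kappa-p_c/6}e+O(\zeta+2^Ku)\Big)W_t+6W_t^*+O(n).$$
The new endpoints have total weight $O(n)$. By Lemmas 2(a) and 3(b), all other members of $L_t$ survive at rate at most $(1+o(1))/((1-p)(1+\kappa/e))$. Choose $\zeta$ small, and then $\Lambda$ so large that $2^Ku\le\zeta$. With $\alpha=p_c/30$, we obtain w.o.p.
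$$W_{t+1}\le(1-\alpha)W_t+7W_t^*+O(n).$$

The expected weight of $R_t$ is $O(W_t+1)$, and each member becomes deceptive with probability at most $2/n$. So w.o.p. $W_{t+1}^*=O(W_t/n+n)$. For $\Phi_t=W_t+8W_t^*$, this yields
$$\Phi_{t+1}\le(1-\alpha/2)\Phi_t+O(n).\tag{3}$$

*Step 5: iteration.* Let $\tau=\lceil(2/\alpha)\ln(\mu/n)\rceil$. We have $1/u=\Omega(\min\{\sqrt{\mu/n},n^{1/432}\})$. For large $\Lambda$ and $n$, the $\Omega(1/u)$ generations of Lemma 4 thus exceed $\tau+1$.

If $t>\tau$, choose a side whose fraction is at most $u$ at time $t-\tau$. Iterate (3), or its mirror image, from $\Phi_{t-\tau}\le9\mu$. If $t\le\tau$, use $y_1\le u$ and iterate from time $1$. In this case $W_0=0$, and w.o.p. $\Phi_1=o(1)$, because every member of $P_1$ has $s\le n^{1/4}$. □

### C.3 Loss of Pareto-Optimal Solutions

*Proof of Theorem 1.* Let $S$ be the set of slots $k\ge n-m/4$, so $|S|=\Omega(n)$. A child equal to $\pi_k$ with $k\in S$ needs a parent with $s\ge m/4$ or at least $m/4$ mutated bits. In particular, w.o.p. $P_0$ and $P_1$ miss all of $S$.

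Fix $t\le H-2$. At most $4^KW_t$ members of $P_t$ have $s\ge m/4$. By Lemma 5 and a union bound over the two sides, we may therefore assume the following in generations $t$ and $t+1$:

- the population contains $O(n)$ copies of strings of $S$;
- a round creates a string of $S$ with probability $O(n/\mu)$.

For $\mu<\Lambda n$ both statements are trivial, so the rest of the proof applies to all $\mu$.

*Step 1: many slots have at most two copies.* W.o.p. $R_t$ contains $O(n)$ copies of strings of $S$. Hence $\Omega(n)$ slots of $S$ have $O(1)$ copies each. W.o.p., $\Omega(n)$ of these slots have no corrupted copy, and thus at most two copies that are endpoints.

By Lemma 3(b), selection discards a uniform subset of at least $\mu/100$ of the at most $2\mu$ non-endpoints of $L_t$. This subset can be coupled to contain, w.o.p., a set that includes each non-endpoint independently with probability $1/400$. Each of our slots has all its non-endpoint copies in that set with constant probability, independently of the other slots. So w.o.p. there is $S'\subseteq S$ of size $\Omega(n)$ whose slots have at most two copies in $P_{t+1}$.

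*Step 2: many of them receive no new copy.* In generation $t+1$, w.o.p. only $J=O(n)$ rounds create a string of $S$. Given which rounds do so, they are independent and identically distributed, and each creates at most two such strings. By Jensen's inequality, the expected number of slots of $S'$ that none of them creates is at least
$$|S'|(1-2/|S'|)^J=\Omega(n).$$
By McDiarmid's inequality, w.o.p. there are $\Omega(n)$ such slots.

*Step 3: noise removes them.* For each of these slots, independently, all its copies are corrupted in a position at most $n/4$ with probability at least $(p/5)^2$. With probability $1-e^{-\Omega(np^2)}$, this happens for $\Omega(np^2)$ slots. The observed intervals of their copies contain $[n/4,3n/4]$.

If $R_{t+1}$ misses more than $n/4$ slots, so does $P_{t+2}$. Otherwise, w.o.p. $R_{t+1}$ contains an uncorrupted Pareto string with its slot in $[n/4,3n/4]$. This string strictly dominates all those copies, and by Lemma 3(b) none of them survives.

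*Step 4: union bound.* For some constant $\gamma_0>0$, each $P_t$ with $t\le H$ thus misses at least $\gamma_0np^2$ slots, except with probability $e^{-\gamma_0np^2}+e^{-\Omega(n^{1/432})}$. Take $\gamma=\min\{\gamma_0/2,1\}$ and sum over $t\le H_p$. The bound on $\mathbb E[T]$ follows, using $T\ge1$ when $H_p$ is bounded. □

## D Proof of Theorem 2: Upper Bound with Crossover

Let $\mu=2n+2$ and $\bar p=\gamma/\sqrt n$. A *guard* of slot $k$ in $P_t$ is a copy of $\pi_k$ that was an uncorrupted endpoint in the sort that produced $P_t$. Let $g_k(t)\in\{0,1,2\}$ count these guards, and call $k$ *guarded* if $g_k(t)\ge1$.

With probability $1-o(1)$, some initial evaluation is uncorrupted and no corrupted one returns a Pareto value. Some slot $k_0$ is then guarded at time $0$.

### D.1 Coupling with Independent Slots

**Lemma 6.** *There are a constant $\rho=\rho(p_c)>0$ and mutually independent variables $U_k(t)$, uniform on $[0,1]$, and $f_k(t)\in\mathbb N_0$, with*
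$$\mathrm P[f_k(t)\ge1]=O(\bar p),\qquad\mathrm P[f_k(t)\ge2]=O(\bar p^2),$$
*such that w.o.p., for all $k$ and all $t\le n^3$,*
$$g_k(t+1)\ge\min\{2,\ g_k(t)+\mathbf 1[U_k(t)\le\lambda_k(t)]\}-f_k(t).\tag{4}$$
*Here $\lambda_k(t)$ is the largest applicable value among $0$ and the following:*

- *$\rho$, if $k$ is guarded;*
- *$\rho/n$, if a neighbouring slot is guarded;*
- *$\rho j/n$, if at least $j$ slots on each side of $k$ are guarded.*

*Proof.* *Step 1: guards are selected often.* In the first layer, at most four crowding distances are infinite, and the finite ones sum to at most $4$. Each positive finite distance has the form $i_1/D_1+i_2/D_2$, with integers $i_1,i_2\ge1$ and ranges $D_1,D_2\le n$. A distance exceeding that of a guard has $i_1+i_2\ge3$, so it is at least $3/n$. Thus at most $4n/3+4$ members strictly beat a guard, and Lemma 2(b) gives it selection probability at least $1/(4\mu)$.

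*Step 2: new copies.* In the three listed cases, the first child of a round is an uncorrupted $\pi_k$ with probability $\Omega(1/\mu)$, $\Omega(1/(\mu n))$ and $\Omega(j/(\mu n))$, respectively. The first two bounds come from cloning a guard and from flipping one of its bits. For the third, Lemma 3(a) gives $\mu/3$ exact members on one side of $k$, say with slots at most $k$. Crossing a guard above $k$ with one of them at cut $k$ yields $\pi_k$.

Extend the rounds to an infinite independent sequence and inspect only the first $\mathrm{Poisson}(\mu/4)$ of them. W.o.p. these are all actual rounds. The events that they contain an uncorrupted first child $\pi_k$ are independent over $k$, and have probabilities at least $\lambda_k(t)$ for small $\rho$. We realize them through the variables $U_k(t)$.

*Step 3: errors.* The numbers of corrupted guards are independent of Step 2 and of each other, and each is dominated by $\mathrm{Bin}(2,\bar p)$.

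Now reveal which members of $R_t$ are corrupted. W.o.p. there are at most $M=\lfloor4\mu\bar p\rfloor$. Then reveal, slot by slot, which of them are observed as $\pi_k$. A string has at most two Pareto neighbours. So, whatever was revealed before, this number is dominated by $\mathrm{Bin}(M,1/(n-1))$. We can therefore bound both kinds of errors by independent binomial variables, and we let $f_k(t)$ be their sum.

A block with $v$ uncorrupted copies of $\pi_k$ and $i$ other members has at least $\min\{2,v\}-i$ guards. This proves (4). □

Divide time into *periods* of $\ell=\lceil Kn\rceil$ generations, where $K$ now denotes a large constant. For a fixed slot, we call a generation

- a *fault* if $f\ge1$;
- a *repair* if $f=0$ and $U\le\rho$;
- a *failure* if $f\ge2$, or if it is a fault and no repair has occurred since the later of the previous fault and the start of the period;
- a *$\lambda$-seed* if $f=0$, $U\le\lambda$, and the next generation is a repair in the same period.

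By (4), a repair gives a guarded slot two guards. Hence a slot that is guarded at the start of a period stays guarded, within this period, until its first failure. Likewise, a slot that has a $\lambda$-seed while $\lambda_k(t)\ge\lambda$ is then guarded until its next failure.

The $i$-th generation of a period is a failure with probability
$$O(\bar p^2)+O(\bar p)(1-\rho/2)^i.\tag{5}$$
Call a slot *good* in a period if it has a $(\rho/n)$-seed and no failure there, and *bad* otherwise. These events are independent over slots and periods. A slot is bad with probability $e^{-\Omega(K)}+O(K\gamma^2)+o(1)$. By choosing $K$ and then $\gamma$, we make this at most an arbitrarily small constant $\theta$.

### D.2 Covering the Front

*Proof of Theorem 2.* We write $o_\theta(1)$ for quantities that tend to zero with $\theta$, uniformly in large $n$.

*Step 1: two walks of guarded slots.* Extend the independent variables to all $k\in\mathbb Z$, and put $l_0=r_0=k_0$. Let $r_{j+1}$ be the largest $k\le\min\{r_j+1,n\}$ that is good in both periods $j$ and $j+1$. Define $l_{j+1}\ge\max\{l_j-1,0\}$ symmetrically.

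Suppose that $k_0$ is good in period $0$ and that $l_j\le r_j$ for all $j\le4n$. By induction, $l_j$ and $r_j$ are then guarded throughout period $j$. Indeed, every slot in $[l_j-1,r_j+1]$ has $\lambda_k\ge\rho/n$ during that period, so the good ones are guarded at its end.

*Step 2: both ends are reached.* We use a path count familiar from oriented percolation (Durrett, 1984). Step $j$ of the right walk *skips* $\min\{r_j+1,n\}-r_{j+1}$ slots, each of which is bad in period $j$ or $j+1$. A bad pair of a slot and a period explains at most two skips. There are at most $2^{i+v}$ ways to distribute $v$ skips over $i$ steps, and $2^v$ ways to choose their explanations. From a fixed position and time,
$$\mathrm P[\text{at least }v\text{ skips in }i\text{ steps}]\le2^{i+1}(4\sqrt\theta)^v.\tag{6}$$

Until the walk visits $n$, the position $r_j$ equals $k_0+j$ minus the number of skips. If its last visit to $n$ was $i$ steps ago and $r_j\le n-D$ with $D\ge1$, it has made at least $i-1+D$ skips since then. Summing (6) over $i$ bounds the probability of this event by $8(4\sqrt\theta)^D$. A union bound over $j$ now shows that, with probability $1-o_\theta(1)$,
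$$r_j\ge\min\Big\{k_0+\frac{3j}4,\ n-\frac{\min\{j,n\}}4\Big\}\qquad\text{for all }j\le4n.$$
Together with the mirrored bound, this implies $l_j\le r_j$.

The same estimates give $\mathrm P[(l_j,r_j)\ne(0,n)]=o_\theta(1)$ for each $2n\le j<4n$. By Markov's inequality, with probability $1-o_\theta(1)$, at least $n$ of these periods begin with both $0$ and $n$ guarded.

*Step 3: one attempt.* An *attempt* consists of two consecutive periods, the first of which begins with $0$ and $n$ guarded. For $0<k<n$, put $d_k=\min\{k,n-k\}$. Let $\mathcal E_k$ be the event that slot $k$ has, in the second period, a $(\rho d_k/(2n))$-seed that no failure follows.

If $\mathcal E_k$ does not occur, there is no such seed at all, or some failure has no such seed after it. By (5) and independence, for large $K$ and small $\gamma$,
$$\mathrm P[\mathcal E_k^c]\le e^{-\Omega(Kd_k)}+\sum_{i\le\ell}O\big(\bar p^2+\bar p(1-\rho/2)^i\big)e^{-\Omega(d_k(\ell-i)/n)}\le e^{-\Omega(Kd_k)}+O\Big(\frac{\gamma^2}{d_k}\Big)\le\frac\theta{d_k}.$$
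So all the $\mathcal E_k$ occur with probability at least $e^{-4\theta(1+\ln n)}\ge n^{-1/3}$.

Conditional on this, the slots remain independent, and each is good in both periods with probability at least $1-4\theta$. Consider the event that, for every $j\le n/2$, at least half of the first $j$ slots and at least half of the last $j$ slots are good in both periods. Its conditional probability is at least
$$1-2\sum_{j\ge1}2^j(4\theta)^{j/2}\ge1/2.$$

On this event, $0$ and $n$ stay guarded. Hence every slot that is good in both periods is guarded throughout the second. In that period $\lambda_k\ge\rho d_k/(2n)$, so $\mathcal E_k$ leaves $k$ guarded at its end. An attempt therefore covers the front with probability at least $n^{-1/3}/2$.

*Step 4: repetition.* Start an attempt whenever possible, unless one is already running. Each attempt uses fresh variables. In the event of Step 2, at least $n/2$ attempts start before period $4n$. The probability that so many attempts take place and all fail is $o(1)$. Thus $T\le(4n+2)\ell=O(n^2)$ with probability $1-o_\theta(1)-o(1)$, which is at least $1-\delta$ for small $\theta$. □

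## E Proof of Theorem 3: Upper Bound without Crossover

Put $\xi=n^2\mu^{-1/3}$, and take $d_0$ large enough that $\xi\le n^{-5}$. Each count below is within $\mu^{2/3}$ of its conditional mean with probability $1-e^{-\Omega(n)}$. We assume this for all $O(n^3\log n)$ generations. All implicit constants are absolute.

*Step 1: survivors are observed as Pareto-optimal.* Fix a non-Pareto value $[a,b]$. Flipping position $a+1$ maps each string $x$ of this value injectively to a strict dominator $x'$.

Suppose at least $\mu^{2/3}$ parents lie within Hamming distance one of strings of this value. By Lemma 2(b), the expected number of uncorrupted offspring that dominate it is $\Omega(\mu^{1/3}/n^2)$. The same bound holds if at least $\mu^{2/3}$ offspring are expected to be observed with this value. This is because mutation produces $x'$ with at least $n^{-2}$ times the probability of any string within distance one of $x$.

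Hence, with probability $1-e^{-\Omega(n)}$, only $O(\xi\mu)$ members of $L_t$ have non-Pareto observed values.

A non-Pareto string is observed as Pareto-optimal with probability at most $2p/n$. By induction, a fraction $1-O(1/n)$ of $P_t$ is Pareto-optimal, and
$$|L_t|\ge\big(\tfrac45(1+1/e)-o(1)\big)\mu>\mu.$$
Up to an error $O(\xi)$ in each population fraction, members observed as Pareto-optimal survive at rate $\sigma_t=\mu/|L_t|\in[1/2,1]$. For $t\ge1$, parent selection is uniform up to the same error, by Lemma 2(c).

*Step 2: a linear recursion.* Let $z_k(t)$ be the fraction of $P_t$ equal to $\pi_k$. Let $v_k(t)$ be the fraction of non-Pareto members at Hamming distance one from $\pi_k$. Write $Z=\sum_kz_k$ and $V=\sum_kv_k$, and put
$$q_j=n^{-j}(1-1/n)^{n-j},\qquad s_0=1-p+2p/n.$$
An interior Pareto string is observed as Pareto-optimal with probability $s_0$, and an extreme one with probability at most $s_0$. For $0<k<n$, with the right-hand sides taken at time $t\ge1$ and terms outside $\{0,\dots,n\}$ set to zero,
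$$z_k(t+1)\ge\sigma_ts_0\big[(1+q_0)z_k+q_1(z_{k-1}+z_{k+1})+q_2(z_{k-2}+z_{k+2})+q_1v_k\big]-O(\xi),$$
$$v_k(t+1)\ge\sigma_tpq_1(1-2/n)z_k-O(\xi).$$

The totals satisfy almost matching upper bounds:
$$Z(t+1)\le\sigma_ts_0\big[(1+q_0+2q_1+2q_2)Z+q_1V\big]+O(n^{-3}),$$
$$V(t+1)\le\sigma_tpq_1+O(n^{-2}).$$
For the first, note that at most $2j+1$ Pareto strings lie at distance $j$ from any string. Mutations of three or more bits therefore contribute $O(n^{-3})$. So do two-bit mutations of the $O(1/n)$ fraction of non-Pareto parents.

For the second, a non-Pareto mutant of $\pi_k$ is adjacent to another Pareto string only if one of the positions $k-1,\dots,k+2$ was flipped. Apart from an $O(1/n)$ fraction of $R_t$, the only candidates are thus one-bit mutants whose sole Pareto neighbour is their parent. Their expected number is at most $nq_1\mu$, and each is observed as Pareto-optimal with probability $p/n$.

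Now put $x_k=z_k/Z$. Insert the bounds for $v_k$ and $V$, divide, and use $Z=1-O(1/n)$. For $t\ge2$ and $0<k<n$, we obtain
$$x_k(t+1)\ge\alpha_0x_k(t)+\sum_{i=1}^2\alpha_i\big(x_{k-i}(t)+x_{k+i}(t)\big)+\alpha_3x_k(t-1)-O(\xi).\tag{7}$$
The coefficients are non-negative and depend on $t$ but not on $k$. They satisfy
$$\alpha_1=\Theta(1/n),\qquad\alpha_2,\alpha_3=O(n^{-2}),\qquad1-O(n^{-3})\le\alpha_0+2\alpha_1+2\alpha_2+\alpha_3\le1.$$

*Step 3: solving the recursion.* A Pareto parent has an uncorrupted interior Pareto child with probability $\Omega(1/n)$. So some interior slot $k^*$ has $x_{k^*}(2)=\Omega(n^{-2})$.

Let $\varphi$ solve (7) with equality and without the error term, starting from $\varphi_k(1)=0$ and $\varphi_k(2)=\mathbf 1[k=k^*]$. Use the boundary values $\varphi_0=\varphi_n=0$, $\varphi_{-1}=-\varphi_1$ and $\varphi_{n+1}=-\varphi_{n-1}$. The reflection lowers two diagonal coefficients to $\alpha_0-\alpha_2>0$, so all coefficients remain non-negative. By induction,
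$$x_k(t)\ge\Omega(n^{-2})\varphi_k(t)-O(t\xi).$$

With $\vartheta_j=\pi j/n$, the sine expansion is
$$\varphi_k(t)=\frac2n\sum_{j=1}^{n-1}A_j(t)\sin(\vartheta_jk)\sin(\vartheta_jk^*).$$
Here $A_j(1)=0$, $A_j(2)=1$ and $A_j(t+1)=\lambda_jA_j(t)+\alpha_3A_j(t-1)$, where
$$\lambda_j=\alpha_0+2\alpha_1\cos\vartheta_j+2\alpha_2\cos2\vartheta_j\ge1/2.$$

Since $\lambda_1+\alpha_3\ge1-O(n^{-3})$, we have $A_1(t)\ge\frac12e^{-O(t/n^3)}$ for $t\ge2$. For $j\ge2$, we have $\lambda_j\le\lambda_1-\Omega(n^{-3})$. Moreover, $A_1(t+1)\le2A_1(t)$. So a bound $A_j\le\chi A_1$ at two consecutive times improves by a factor $1-\Omega(n^{-3})$ at the next time. It follows that $0\le A_j(t)\le e^{-\Omega(t/n^3)}A_1(t)$ for $t\ge3$.

Choose $t=\Theta(n^3\ln n)$ such that $A_j(t)\le n^{-4}A_1(t)$ for all $j\ge2$. As $\sin(\vartheta_1k)\ge2/n$, we get $\varphi_k(t)\ge n^{-O(1)}$ for every interior $k$. For a sufficiently large absolute $d_0$, the error $O(t\xi)$ is negligible, so $z_k(t)\ge n^{-O(1)}$.

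One generation later, all interior slots are still present by (7). In addition, $z_0(t+1)\ge\Omega(1/n)z_1(t)-O(\xi)>0$, and likewise $z_n(t+1)>0$. Hence $T\le t+1$. □
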